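# Joint Source-Channel Coding with Correlated Interference under SNR Mismatch: The Information Region, and the Two-SNR Distortion Region above a Correlation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a bandwidth-matched additive white Gaussian noise channel with power $P$. The channel adds Gaussian interference of variance $\sigma_S^2$, which is known to the transmitter and has correlation coefficient $\rho\in(-1,1)$ with the source. The transmitter does not know the noise variance. We ask what a single code can achieve at several signal-to-noise ratios (SNRs). For all parameters and any finite number of SNRs, we give a water-filling formula for the achievable mutual informations between the source and the channel output. From it we obtain the complete mean squared error region for any two noise variances $N_1<N_2$ whenever $\rho^2/(1-\rho^2)\ge P\sigma_S^2/(P+N_1)^2$. This covers every pair of SNRs when $\rho^2\ge\sigma_S^2/(P+\sigma_S^2)$. A hybrid digital and analog scheme attains the region, and the threshold is sharp for this scheme to be optimal for all $N_2>N_1$. For any $\rho$ and any number of SNRs, we determine the part of the region in which all receivers but the strongest have normalized distortion at least $1-\rho^2$. Below the threshold, we find the exact distortion of every code that is optimal at one SNR when it is used at a lower SNR. For independent interference, this distortion is the full source variance.

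## I. Introduction and Problem Statement

Let $(V(i),S(i))$, $i=1,\dots,n$, be i.i.d. zero-mean Gaussian pairs with positive variances $\sigma_V^2,\sigma_S^2$ and correlation coefficient $\rho\in(-1,1)$. An encoder sees the source $V^n$ and the interference $S^n$, and sends $X^n$ with $\mathbb E\|X^n\|^2\le nP$, where $P>0$. When the noise variance is $N$, the receiver observes

$$Y_N^n=X^n+S^n+\sqrt N\,Z^n,$$

where $Z^n$ is an independent standard Gaussian vector. The receiver knows $N$ and the encoder does not.

By scaling $V$ and changing its sign, we assume that $\sigma_V=1$ and $\rho=\sin\phi$ with $0\le\phi<\pi/2$. Then

$$S=s_1V+s_2G,\qquad s_1=\sigma_S\sin\phi,\quad s_2=\sigma_S\cos\phi,$$

where $G$ is standard Gaussian and independent of $V$. Logarithms are natural, and we drop the superscript $n$ when no confusion can arise.

A code has the distortion and information curves

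$$d(N)=\frac1n\mathbb E\big\|V^n-\mathbb E[V^n|Y_N^n]\big\|^2,\qquad I(N)=\frac1nI(V^n;Y_N^n).$$

The rate-distortion bound gives

$$d(N)\ge e^{-2I(N)}.\tag{1}$$

Fix $0<N_1<\dots<N_K$. The *distortion region* $\mathcal D(N_1,\dots,N_K)$ is the closure of the set of tuples $(D_j)$ for which some code has $d(N_j)\le D_j$ for all $j$. The *information region* is defined in the same way from $I(N_j)\ge I_j$. One may also think of $K$ receivers on a broadcast channel with common interference.

Without interference, uncoded transmission is optimal at every $N$ [2]. With interference, the design of a dirty paper code [3] depends on $N$. Huang and Narayanan [1] proposed two schemes for the correlated model and found that neither dominates the other under SNR mismatch. Their outer bounds treat one SNR at a time, which leaves open the best tradeoff over all codes.

Our results on this tradeoff involve the threshold

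$$\rho^*(N)=\sqrt{\frac{P\sigma_S^2}{P\sigma_S^2+(P+N)^2}}.$$

The condition $\rho\ge\rho^*(N)$ is the same as $\sigma_S\sqrt P\cot\phi\le P+N$. We prove the following.

1. The information region is given by a water-filling formula, for all parameters and all $K$ (Theorem 6).
2. If $\rho\ge\rho^*(N_1)$, a hybrid digital and analog (HDA) scheme achieves the whole of $\mathcal D(N_1,N_2)$ for every $N_2>N_1$. This statement fails for every smaller $\rho$ (Theorem 7).
3. For all $\rho$ and $K$, the same scheme achieves the part of the distortion region where $D_2,\dots,D_K\ge1-\rho^2$. For $\rho>0$ and $N_2$ above an explicit level, this is the whole region (Theorem 8).
4. If $\rho\le\rho^*(N_1)$, all codes that are asymptotically optimal at $N_1$ have the same limiting distortion at each $N_2>N_1$, and we compute it (Theorem 9).

The paper is organized as follows. Section II reviews earlier work. Sections III and IV give the outer bounds and the coding schemes. Section V matches them under mean squared error, and Section VI concludes.

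## II. Related Work on JSCC with Interference and SNR Mismatch

For independent interference, Wilson, Narayanan and Caire [4] constructed HDA codes that are optimal at a design SNR and improve at higher SNRs. Kochman and Zamir [5] used modulo-lattice modulation to approach simultaneous optimality in the high-SNR limit, and gave achievable distortion pairs at finite SNR.

For correlated interference, the closest work is [1]. Our HDA scheme is the one in [1], with the restriction on the signs of its linear coefficients removed. Abou Saleh, Alajaji and Chan [6] gave further inner and outer bounds, including for fading and mismatch. Chia, Soundararajan and Weissman [7] improved the single-SNR bounds of [1] in a special case and obtained constant-factor results in some regimes. We know of no earlier exact tradeoff between two SNRs for this channel.

Without interference, exact broadcast regions for correlated Gaussian sources were found by Tian, Diggavi and Shamai [8] and by Song, Chen and Tian [9]. Their converses link two noise levels through the entropy power inequality. Our converse uses the output entropy at all noise levels, including those at which there is no receiver.

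Mutual information was used as a fidelity criterion on the dirty paper channel by Kim, Sutivong and Cover [10]. At one noise level, our entropy bound reduces to an estimate of the kind used for state masking [11]. Step 2 in the proof of Theorem 1 is an integrated, conditional form of the dimensional evolution variational inequality for the heat flow [14], and we prove it directly. Transport inequalities were used in other Gaussian converses in [15] and [16].

## III. Outer Bounds

### A. Outer Bound 1: All Noise Levels

For a random vector $A\in\mathbb R^n$, write $\mathsf e(A|B)=\frac1{2\pi e}e^{2h(A|B)/n}$ for its conditional entropy power. We use two published results. In both, $A$ has finite second moment.

**Concavity of entropy power** (Costa [12]). If $Z$ is standard Gaussian and independent of $A$, then $N\mapsto\mathsf e(A+\sqrt NZ)$ is concave on $(0,\infty)$.

**Transport inequality** (Talagrand [13], applied conditionally on $B$). Let $\sigma>0$ and let $m(B)\in\mathbb R^n$. On an extension of the probability space there is a standard Gaussian vector $Z$, independent of $B$, such that

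$$\mathbb E\|A-m(B)-\sigma Z\|^2\le2\sigma^2\,\mathbb E\,\mathsf{KL}\big(P_{A|B}\,\|\,\mathcal N(m(B),\sigma^2I)\big).\tag{2}$$

If $m=0$ and $\sigma^2=\mathsf e(A|B)>0$, the right side of (2) equals $\mathbb E\|A\|^2-n\sigma^2$. Expanding the left side then gives

$$\frac1n\mathbb E\langle A,Z\rangle\ge\sqrt{\mathsf e(A|B)}.\tag{3}$$

For a scalar random variable $\Theta\ge0$ and $N>0$, define the *water level* $k_\Theta(N)$ as the unique solution $k$ of

$$\mathbb E(k-\Theta^2)^+=N.$$

It is increasing in $N$. It is also continuous under convergence of $\Theta$ in law, because the left side converges for each $k$ and is strictly increasing in $k$ where it is positive.

Call a pair $(u,\Theta)$, with $u\ge0$ a constant, *admissible* if

$$(u-s_1)^2+\mathbb E(\Theta-s_2)^2\le P.$$

**Theorem 1.** *For every code there is an admissible pair such that, with $P_T=u^2+\mathbb E\Theta^2$,*

$$I(N)\le\frac12\log\frac{P_T+N}{k_\Theta(N)},\qquad d(N)\ge\frac{k_\Theta(N)}{P_T+N}\qquad\text{for all }N>0.\tag{4}$$

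*Proof.* Let $T=X+S$, and put

$$P_T=\frac1n\mathbb E\|T\|^2,\qquad v=\frac1n\mathbb E\|T-\mathbb E[T|V]\|^2,\qquad k(N)=\mathsf e(Y_N|V).$$

Then $N\le k(N)\le N+v$.

*Step 1: $k$ is a water level.* The function $k$ is the geometric mean, over the value of $V$, of functions that are concave by Costa's theorem. Hence $k$ is concave. Since $k(N)\ge N$ on $(0,\infty)$, all its slopes are at least one.

Let $\Phi$ be the inverse of $k$, extended by zero below $k(0+)\ge0$. It is convex, and its right derivative lies in $[0,1]$. This derivative tends to one because $\Phi(y)\ge y-v$. So $\Phi'$ is the distribution function of a nonnegative random variable, which we call $\Theta^2$. Then $\Phi(y)=\mathbb E(y-\Theta^2)^+$, which means $k=k_\Theta$. Moreover, $\mathbb E\min(\Theta^2,y)=y-\Phi(y)\le v$, so

$$\mathbb E\Theta^2\le v.\tag{5}$$

*Step 2: correlation with $G$.* We claim that

$$\frac1n\mathbb E\langle T,G\rangle\le\mathbb E\Theta.\tag{6}$$

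Fix $b>0$ and a positive integer $m$, and let $\delta=b/(2m)$. Starting from $W_0=T$, we construct $W_i=W_{i-1}+\sqrt\delta Z_i$ for $i\le2m$. Each $Z_i$ will be standard Gaussian and independent of $(V,W_{i-1})$. Thus $(V,W_i)$ will have the law of $(V,Y_{i\delta})$.

For odd $i$, take $Z_i$ independent of everything constructed so far. Then $\mathbb E\langle Z_i,G\rangle=0$, and

$$I(G;W_i|V)\le h(W_i|V)-h(\sqrt\delta Z_i)=\frac n2\log\frac{k(i\delta)}\delta.$$

Since $\mathsf e(G|V)=1$, it follows that $\mathsf e(G|V,W_i)\ge\delta/k(i\delta)$. Choose $Z_{i+1}$ by (3), with $A=G$ and $B=(V,W_i)$. Summing the increments gives

$$\frac1n\mathbb E\langle T,G\rangle+\sum_{i\text{ odd}}\frac\delta{\sqrt{k(i\delta)}}\le\frac1n\mathbb E\langle W_{2m},G\rangle\le\sqrt{P_T+b}.$$

Because $k$ is increasing, the sum is at least $\frac12\int_\delta^bk(N)^{-1/2}dN$. As $m\to\infty$, this integral tends to

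$$\int_0^b\frac{dN}{2\sqrt{k(N)}}\overset{(a)}=\int_0^{k(b)}\frac{\Pr(\Theta^2\le y)}{2\sqrt y}\,dy=\mathbb E\big(\sqrt{k(b)}-\Theta\big)^+\overset{(b)}\ge\sqrt b-\mathbb E\Theta,$$

where (a) substitutes $N=\Phi(y)$ and (b) uses $k(b)\ge b$. Letting $b\to\infty$ proves (6).

*Step 3: power.* Set $u=\sqrt{P_T-\mathbb E\Theta^2}$. By (5), $u^2\ge\frac1n\mathbb E\|\mathbb E[T|V]\|^2$, and so $u\ge\frac1n\mathbb E\langle T,V\rangle$. Together with (6), this gives

$$P\ge\frac1n\mathbb E\|T-S\|^2\ge P_T+\sigma_S^2-2s_1u-2s_2\mathbb E\Theta=(u-s_1)^2+\mathbb E(\Theta-s_2)^2.$$

Finally, $h(Y_N)\le\frac n2\log2\pi e(P_T+N)$ gives the first bound in (4), and (1) gives the second. ∎

### B. Outer Bound 2: Two Noise Levels

For an angle $\psi$, let $\mathcal F(\psi)$ be the compact set of triples $(u,w,q)\in\mathbb R^2\times[0,\infty)$ with

$$(u-\sigma_S\sin\psi)^2+(w-\sigma_S\cos\psi)^2+q\le P.\tag{7}$$

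To each triple we attach the distortions

$$D_{\rm lin}(N)=\frac{w^2+q+N}{u^2+w^2+q+N},\qquad D_{\rm hyb}(N)=\frac{D_{\rm lin}(N)}{1+q/N}.$$

The *triple of a pair* $(u,\Theta)$ is $(u,\mathbb E\Theta,\operatorname{Var}\Theta)$. It lies in $\mathcal F(\phi)$ exactly when the pair is admissible.

**Lemma 2.** *For any pair $(u,\Theta)$ with $P_T=u^2+\mathbb E\Theta^2<\infty$, its triple satisfies $D_{\rm hyb}(N)\le k_\Theta(N)/(P_T+N)$.*

*Proof.* Write $k=k_\Theta(N)$ and $t=\mathbb E\Theta^2=w^2+q$. We have $\sqrt k\,\Theta=\max(\Theta,\sqrt k)\min(\Theta,\sqrt k)$, and the two factors have second moments $t+N$ and $k-N$. The Cauchy–Schwarz inequality gives $kw^2\le(t+N)(k-N)$. Equivalently, $k\ge N(t+N)/(q+N)$. ∎

**Lemma 3.** *For every code and $N_1<N_2$, there are $\psi\in[\phi,\pi/2)$ and a triple in $\mathcal F(\psi)$ such that*

$$d(N_1)\ge\frac{\cos^2\phi}{\cos^2\psi}\,D_{\rm hyb}(N_1),\qquad d(N_2)\ge\frac{\cos^2\phi}{\cos^2\psi}\,D_{\rm lin}(N_2).$$

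*Proof.* Take $(u,\Theta)$ from Theorem 1. Put $k_j=k_\Theta(N_j)$, $E=\{\Theta^2\le k_2\}$ and $p=\Pr(E)>0$. Define $\psi$ by $\cos\psi=\sqrt p\cos\phi$.

Let $\Theta'$ have the law of $\sqrt p\,\Theta$ conditioned on $E$, and let $u'=(u^2+\mathbb E[\Theta^2;E^c])^{1/2}$. Then $u'^2+\mathbb E\Theta'^2=P_T$. Also,

$$s_2\mathbb E[\Theta;E]=\sigma_S\cos\psi\,\mathbb E\Theta',$$

$$s_1u+s_2\mathbb E[\Theta;E^c]\le u'\sqrt{s_1^2+s_2^2(1-p)}=u'\sigma_S\sin\psi,$$

by the Cauchy–Schwarz inequality. Hence the triple of $(u',\Theta')$ lies in $\mathcal F(\psi)$.

Since $k_1\le k_2$, the definition of the water level gives $k_{\Theta'}(N_1)=pk_1$ and $\mathbb E\Theta'^2+N_2=pk_2$. The claim now follows from (4) and Lemma 2. ∎

## IV. Coding Schemes

### A. HDA Scheme

Let $\mathcal D_{\rm in}(N_1,\dots,N_K)$ be the set of tuples such that, for some triple in $\mathcal F(\phi)$,

$$D_1\ge D_{\rm hyb}(N_1),\qquad D_j\ge D_{\rm lin}(N_j)\quad(j\ge2).\tag{8}$$

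This set is closed because $\mathcal F(\phi)$ is compact.

**Lemma 4.** $\mathcal D_{\rm in}\subseteq\mathcal D$.

The encoder sends $X=(u-s_1)V+(w-s_2)G+X_h$, where $X_h$ is the HDA signal of [4] with power $q$, designed for $N_1$. The first receiver decodes the HDA codeword, and the others estimate $V$ linearly. Appendix A gives the proof.

Theorem 1 and Lemmas 2 and 4 also settle the case of one SNR.

**Proposition 5.** *The least achievable distortion at noise variance $N$ is $D^*(N)=\min_{\mathcal F(\phi)}D_{\rm hyb}(N)$. If $\rho\le\rho^*(N)$, then*

$$D^*(N)=\frac{1-\rho^2}{1+P/N}.$$

*In that case the minimizing triple is unique, and it has $q>0$ exactly when $\rho<\rho^*(N)$.*

*Proof.* It remains to evaluate the minimum. Put $g=u\sin\phi+w\cos\phi$, $y=u\cos\phi-w\sin\phi$ and $m=q+N$. The constraint becomes $(g-\sigma_S)^2+y^2+q\le P$. Since $w=g\cos\phi-y\sin\phi$,

$$\frac{w^2+m}{\cos^2\phi}=\frac{m(g^2+y^2+m)}{y^2+m}+(y^2+m)\Big(\tan\phi-\frac{gy}{y^2+m}\Big)^2.$$

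Therefore

$$D_{\rm hyb}(N)\ge\frac{(1-\rho^2)N}{y^2+m}\ge\frac{(1-\rho^2)N}{P+N}.$$

Equality holds throughout exactly when $g=\sigma_S$, $y=(P+N)\tan\phi/\sigma_S$ and $q=P-y^2$. This value of $q$ has the sign of $\rho^*(N)-\rho$. ∎

*Remark.* The first outer bound of [1] is therefore tight for all $\rho\le\rho^*(N)$. For $0<\rho\le\rho^*(N)$, the optimum has $w<s_2$, so its linear part subtracts some interference. The choice $\gamma\in[0,1]$ in [1] excludes this.

### B. Layered Scheme

The variable $\Theta$ has a direct coding interpretation. The encoder splits $G$ into successive refinement layers and scales each layer separately. The law of $\Theta$ records the gains and the share of the energy that receives each gain.

**Theorem 6.** *For all parameters and all $K$, the information region consists of the tuples for which some admissible pair satisfies*

$$I_j\le\frac12\log\frac{u^2+\mathbb E\Theta^2+N_j}{k_\Theta(N_j)},\qquad j=1,\dots,K.$$

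*Proof.* By Theorem 1, the converse needs only that the stated set be closed. Along any sequence of admissible pairs, $P_T$ is bounded. Pass to a subsequence on which $P_T$ converges and $\Theta$ converges in law. The water levels converge, and so does $\mathbb E\Theta$, by uniform integrability. The second moment of $\Theta$ can only drop in the limit. Setting $u^2=P_T-\mathbb E\Theta^2$ in the limit therefore gives an admissible pair with the limiting information values.

For achievability, continuity lets us assume that the power constraint is strict and that $\Theta$ takes finitely many values $\theta_1>\dots>\theta_m$, with positive probabilities $p_i$. Put $g_i=p_{i+1}+\dots+p_m$.

The Gaussian source is successively refinable [17]. That is, for any $\epsilon>0$ there are a length $\ell$ and indices $M_1,\dots,M_{m-1}$, computed from $G^\ell$, such that for $1\le i<m$

$$H(M_1,\dots,M_i)\le\ell\Big(\frac12\log\frac1{g_i}+\epsilon\Big),\qquad\frac1\ell\mathbb E\|G^\ell-\widehat G_i\|^2\le g_i+\epsilon,$$

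where $\widehat G_i=\mathbb E[G^\ell|M_1,\dots,M_i]$. By the rate-distortion bound, these distortions tend to $g_i$ as $\epsilon\to0$.

Set $\widehat G_0=0$, $\widehat G_m=G^\ell$ and

$$F(G^\ell)=\sum_{i=1}^m\theta_i(\widehat G_i-\widehat G_{i-1}).$$

The increments are orthogonal, and their energies per sample tend to $p_i$. Hence $\frac1\ell\mathbb E\|F(G)-s_2G\|^2\to\mathbb E(\Theta-s_2)^2$.

Conditioning on $M_1,\dots,M_i$ fixes the first $i$ increments and lowers the differential entropy by at most $H(M_1,\dots,M_i)$. Thus, for $0\le i<m$,

$$\limsup_{\epsilon\to0}\,\mathsf e\big(F(G)+\sqrt NZ\big)\le\frac{N+\sum_{r>i}p_r\theta_r^2}{g_i}.\tag{9}$$

Choose $i$ so that $r>i$ exactly when $\theta_r^2<k_\Theta(N)$. The right side of (9) is then $k_\Theta(N)$.

Now apply $F$ blockwise to vectors whose length $n$ is a large multiple of $\ell$. Generate a uniformly distributed $n\times n$ orthogonal matrix $O$ as a measurable function of one extra source sample, and send zero at that extra time. In the other $n$ times send $X=T-S$, where

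$$T=uV+O\,F(O^{\mathsf T}G).$$

For small $\epsilon$ this meets the power constraint, and $\mathsf e(Y_N|V,O)$ is the entropy power in (9).

The vector $T$ is spherically symmetric. For fixed $\epsilon$, the law of large numbers shows that $\|T\|^2/n$ converges in $L^1$ to its mean $P_T'$. By matching directions, we can couple $T$ with $T'\sim\mathcal N(0,P_T'I)$ so that $\mathbb E\|T-T'\|^2=o(n)$. Convexity of relative entropy gives

$$\frac n2\log2\pi e(P_T'+N)-h(Y_N)=\mathsf{KL}\big(P_{T+\sqrt NZ}\|P_{T'+\sqrt NZ}\big)\le\frac{\mathbb E\|T-T'\|^2}{2N}=o(n).$$

The information about the $n+1$ source samples is at least $h(Y_N)-h(Y_N|V,O)$. Let $n\to\infty$ and then $\epsilon\to0$. Since $P_T'\to u^2+\mathbb E\Theta^2$, the claim follows. ∎

*Remark.* This code spends part of its information on describing $O$, which does not help with squared error. Theorem 6 shows that (4) is the best distortion bound obtainable from (1). The next section gives conditions under which the HDA scheme meets that bound.

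## V. Distortion Regions in the Presence of SNR Mismatch

### A. Two SNRs

**Theorem 7.** *Fix $N_1>0$. Then $\mathcal D(N_1,N_2)=\mathcal D_{\rm in}(N_1,N_2)$ for every $N_2>N_1$ if and only if $\rho\ge\rho^*(N_1)$. In particular, if $\rho^2\ge\sigma_S^2/(P+\sigma_S^2)$, then (8) is the distortion region for every pair of SNRs.*

*Proof. Sufficiency.* Suppose that a code has $d(N_j)\le D_j$ for $j=1,2$. Define

$$f_1=\log\frac{D_1\cos^2\psi}{D_{\rm hyb}(N_1)\cos^2\phi},\qquad f_2=\log\frac{D_2\cos^2\psi}{D_{\rm lin}(N_2)\cos^2\phi}.$$

Maximize $\min(f_1,f_2)$ over $\psi\in[\phi,\pi/2)$ and $(u,w,q)\in\mathcal F(\psi)$. The maximum exists because both functions tend uniformly to $-\infty$ as $\psi\to\pi/2$. It is nonnegative by Lemma 3. If it is attained at $\psi=\phi$, then $(D_1,D_2)\in\mathcal D_{\rm in}$, as required.

Suppose instead that a maximizer has $\psi>\phi$. Replacing $u,w$ by their absolute values, we may assume $u,w\ge0$. The constraint (7) is tight, since otherwise increasing $u$ would increase both $f_j$. Write

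$$\sigma_1=\sigma_S\sin\psi,\quad\sigma_2=\sigma_S\cos\psi,\quad t=w^2+q,\quad P_T=u^2+t.$$

Keep $q$ fixed, and let $\Pi$ be the left side of (7). No direction in $(u,w,\psi)$ has positive derivatives for all of $f_1$, $f_2$ and $-\Pi$. By Gordan's alternative, there are $\mu_1,\mu_2,\nu\ge0$, not all zero, with

$$\mu_1\nabla f_1+\mu_2\nabla f_2=\nu\nabla\Pi.$$

Since $\partial_\psi f_j=-2\tan\psi<0$, we have $\nu>0$, and we scale to $\nu=1$. With $\mu=\mu_1+\mu_2$, the three equations are

$$\sum_j\frac{\mu_ju}{P_T+N_j}=u-\sigma_1,\tag{10}$$

$$\sum_j\mu_j\Big(\frac w{P_T+N_j}-\frac w{t+N_j}\Big)=w-\sigma_2,\tag{11}$$

$$\mu\,\sigma_1/\sigma_2=u\sigma_2-w\sigma_1.\tag{12}$$

If $\mu=0$, then $(u,w,q)=(\sigma_1,\sigma_2,P)$. Increasing $u$ by a small $\epsilon$ and decreasing $q$ by $\epsilon^2$ would then preserve (7) and increase both $f_j$. So $\mu>0$.

By (10), $u\ge\sigma_1>0$. Put

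$$\eta=1-\sigma_1/u\in[0,1),\qquad A=P_T+N_1,\qquad C=\sigma_1u+\sigma_2w.$$

We draw three consequences from the equations.

- Equation (10) gives $\mu\ge\eta A$.
- Subtracting $u$ times (11) from $w$ times (10), and using (12), gives $\sum_j\mu_j\,uw/(t+N_j)=\mu\sigma_1/\sigma_2$. Hence $uw\sigma_2/\sigma_1\ge t+N_1$. Adding $u^2$ to both sides gives $C\ge(1-\eta)A$.
- Equation (12) rearranges to $\sigma_S^2=(1-\eta)(\mu+C)$.

Since (7) is tight, these give

$$\begin{aligned}P+N_1&=A+\sigma_S^2-2C\\&=A+\mu-\eta\mu-(1+\eta)C\\&\le A+\mu-\eta^2A-(1-\eta^2)A=\mu.\end{aligned}$$

On the other hand, (12), (7) and the Cauchy–Schwarz inequality give

$$\mu=\cot\psi\,\big[(u-\sigma_1)\sigma_2-(w-\sigma_2)\sigma_1\big]\le\sigma_S\sqrt P\cot\psi<\sigma_S\sqrt P\cot\phi\le P+N_1.$$

This is a contradiction. As $\mathcal D_{\rm in}$ is closed, sufficiency follows.

*Necessity.* If $\rho<\rho^*(N_1)$, choose $N_2>N_1$ with $\rho<\rho^*(N_2)$. The pair $(1,D^*(N_2))$ is achievable. Every triple in $\mathcal F(\phi)$ satisfies

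$$D_{\rm lin}(N_2)\ge D_{\rm hyb}(N_2)\ge D^*(N_2).$$

Equality in the first inequality needs $q=0$. By Proposition 5, equality in the second needs $q>0$. So this pair lies outside $\mathcal D_{\rm in}$. ∎

*Remark.* Uncoded transmission, meaning $q=0$, is optimal at a single noise variance $N$ exactly when $\rho\ge\rho^*(N)$. For $\rho>\rho^*(N)$, apply Theorem 7 with $N_2=N$ and $N_1$ slightly smaller, and note that $D_{\rm lin}$ is nondecreasing in $q$. The other cases follow from Proposition 5.

### B. Any Number of SNRs

A receiver that saw only the interference would have distortion $1-\rho^2$. If the weaker receivers ask for no more than this, no condition on $\rho$ is needed.

**Theorem 8.** *Let $D_j\ge1-\rho^2$ for all $j\ge2$. Then $(D_1,\dots,D_K)$ lies in $\mathcal D$ if and only if it lies in $\mathcal D_{\rm in}$. Consequently, $\mathcal D=\mathcal D_{\rm in}$ if $\rho>0$ and*

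$$N_2\ge\frac{1-\rho^2}{\rho^2}\big(\sqrt P+\rho\sigma_S\big)^2.\tag{13}$$

*Proof.* By increasing the $D_j$ slightly and using closedness of $\mathcal D_{\rm in}$, we may assume that a code meets them. Take its pair $(u,\Theta)$ from Theorem 1, and put

$$t=\mathbb E\Theta^2,\qquad t_0=\min_{j\ge2}\big[D_j(P_T+N_j)-N_j\big].$$

If $t\le t_0$, the triple of $(u,\Theta)$ satisfies (8), by (4) and Lemma 2.

Suppose that $t>t_0$, and let $j$ attain the minimum. By (4),

$$\mathbb E\min\big(\Theta^2,k_\Theta(N_j)\big)=k_\Theta(N_j)-N_j\le t_0.$$

So there is $c\ge\sqrt{k_\Theta(N_j)}$ for which $\Theta'=\min(\Theta,c)$ has $\mathbb E\Theta'^2=t_0$. Put

$$u'=\sqrt{P_T-t_0},\qquad N'=c^2-t_0=\mathbb E(c^2-\Theta^2)^+\ge N_j.$$

Since $\mathbb E\max(\Theta,c)^2=t+N'$,

$$\mathbb E\Theta-\mathbb E\Theta'=\mathbb E\max(\Theta,c)-c\le\sqrt{t+N'}-c.\tag{14}$$

The points $(u,\sqrt{t+N'})$ and $(u',c)$ lie on the same circle, of squared radius $P_T+N'$. They satisfy $0\le u\le u'$ and

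$$\frac{u'^2}{P_T+N'}\le\frac{P_T-t_0}{P_T+N_j}=1-D_j\le\sin^2\phi.$$

The second point is therefore at least as close in angle to $(s_1,s_2)$ as the first. Thus $s_1u'+s_2c\ge s_1u+s_2\sqrt{t+N'}$. With (14), this gives

$$s_1u'+s_2\mathbb E\Theta'\ge s_1u+s_2\mathbb E\Theta.$$

The value of $P_T$ is unchanged, so $(u',\Theta')$ is admissible. The water level at $N_1$ is also unchanged, because $c^2\ge k_\Theta(N_1)$. By Lemma 2 and the definition of $t_0$, the triple of $(u',\Theta')$ satisfies (8).

For the last claim, revealing $G$ to the receiver gives the second outer bound of [1],

$$d(N)\ge\Big(1+\frac{(\sqrt P+\rho\sigma_S)^2}N\Big)^{-1}.$$

Under (13), this is at least $1-\rho^2$ for all $N\ge N_2$. ∎

### C. Codes That Are Optimal at the Design SNR

When the channel is worse than expected, both schemes of [1] fall back on a linear estimate. Below the correlation threshold, every optimal code has this limitation, even with the best decoder.

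**Theorem 9.** *Let $\rho\le\rho^*(N_1)$. If a sequence of codes has $d(N_1)\to D^*(N_1)$, then for every $N_2>N_1$,*

$$d(N_2)\to1-\frac{\rho^2(\sigma_S^2+P+N_1)^2}{\sigma_S^2(\sigma_S^2+P+N_2)}.$$

The proof is in Appendix B.

*Remark.* For $\rho=0$ the limit is one. With independent interference of any positive power, every asymptotically optimal sequence of codes becomes useless for estimation after any fixed drop in SNR. Without interference, uncoded transmission remains optimal at every SNR.

### D. Numerical Example

Take $P=\sigma_S^2=2$ and $\rho^2=1/2$, so that $s_1=s_2=1$. Theorem 7 applies to all pairs of SNRs, and uncoded transmission is optimal at each SNR taken alone. It is nevertheless far from optimal for the tradeoff.

Let $N_1=10^{-3}$ and $N_2=10$. The triple $(2.3,\,0.6,\,0.15)$ gives $D_2<2/3$ and $D_1<5.9\times10^{-4}$. An uncoded triple with $D_2\le2/3$ needs $u\ge\sqrt5$. The power constraint then forces $w>0.31$ and $u\le1+\sqrt2$, so $D_1>0.016$. The HDA layer gains more than 14 dB at the stronger receiver.

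## VI. Conclusions

The mutual informations that one code can deliver at different SNRs over a channel with correlated interference are described exactly by a constant and one scalar distribution. Under mean squared error, this description gives the complete two-SNR region when $\rho\ge\rho^*(N_1)$. For any number of SNRs, it gives the part of the region with $D_2,\dots,D_K\ge1-\rho^2$. When $\rho\le\rho^*(N_1)$, optimality at $N_1$ fixes the distortion at every lower SNR.

We have not determined the full two-SNR distortion region when $\rho<\rho^*(N_1)$ and $D_2<1-\rho^2$. The full region for three or more SNRs also remains open outside the range of Theorem 8.

## Appendix A: Proof of Lemma 4

For $q=0$ the scheme is uncoded and the claim is immediate. Let $q>0$. By continuity we may assume that (7) is strict.

Consider single-letter variables with $X_h\sim\mathcal N(0,q)$ independent of $(V,G)$, and put

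$$Y=uV+wG+X_h+\sqrt{N_1}Z,\qquad U=X_h+\alpha(uV+wG)+\kappa V,\qquad\alpha=\frac q{q+N_1}.$$

Then $U-\alpha Y=\kappa V+E$, where $E=(1-\alpha)X_h-\alpha\sqrt{N_1}Z$ has variance $\alpha N_1$ and is independent of $(V,Y)$. With $L=D_{\rm lin}(N_1)$,

$$I(U;Y)-I(U;V,G)=\frac12\log\frac q{\alpha N_1+\kappa^2L},\qquad\operatorname{Var}(V|U,Y)=\Big(\frac1L+\frac{\kappa^2}{\alpha N_1}\Big)^{-1}.$$

The first quantity is positive when $\kappa^2L<\alpha q$. As $\kappa^2L\uparrow\alpha q$, the second tends to $D_{\rm hyb}(N_1)$. Fix such a $\kappa$ and a rate $R$ with $I(U;V,G)<R<I(U;Y)$.

We use a likelihood encoder [19]. Draw $\lceil e^{nR}\rceil$ codewords i.i.d. from $P_U^n$, and compare two experiments.

- In the ideal experiment, a codeword is chosen uniformly and $(V^n,G^n)$ is generated from it through $P_{V,G|U}$.
- In the real experiment, $(V^n,G^n)$ is the true source and the index is drawn from its conditional law in the ideal experiment.

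In both, $X_h^n=U^n-\alpha(uV^n+wG^n)-\kappa V^n$. The soft covering lemma [18] states that, for $R>I(U;V,G)$, the expected total variation between the two laws of $(V^n,G^n)$ tends to zero. The same therefore holds for the two complete experiments.

In the ideal experiment, averaged over the codebook, the letters are i.i.d. with the Gaussian law above. Since $R<I(U;Y)$, the random coding theorem shows that the first receiver decodes $U^n$ with vanishing error probability. It estimates $V^n$ linearly from $(U^n,Y^n)$, and the other receivers estimate it linearly from their outputs. The empirical power and distortions converge in probability to their single-letter values, and so they do in the real experiment.

Let the encoder send zero if $\|X^n\|^2>nP$, and let a decoder output zero if its estimate has squared norm above $2n$. These events have vanishing probability. Each empirical distortion is now at most $2\|V^n\|^2/n+4$, so it converges in $L^1$. Fix a codebook and the encoder's randomness for which the sum of the $K$ expected absolute deviations is small. This gives the required deterministic code. ∎

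## Appendix B: Proof of Theorem 9

Here $o(n)$ denotes $n$ times a quantity that vanishes along the sequence of codes, and $W\approx W'$ means $\mathbb E\|W-W'\|^2=o(n)$. Put

$$Y=Y_{N_1},\quad M=P+N_1,\quad A=\sigma_S^2+M,\quad\Delta=N_2-N_1,$$

$$\beta=\sigma_S^2/A,\qquad\gamma=\rho/\sigma_S,\qquad\lambda=A/(A+\Delta).$$

We use the following consequence of (2), the chain rule and Jensen's inequality.

(R) Suppose the law of $(W,W')$ has relative entropy $o(n)$ with respect to the $n$-fold product of a fixed nondegenerate centered bivariate Gaussian law. Then $\mathbb E[W|W']\approx cW'$, where $c$ is the regression coefficient of that Gaussian law.

*Step 1: equality conditions.* Expanding $I(V;Y|S)$ in two ways gives

$$\frac n2\log\frac{1-\rho^2}{d(N_1)}+I(V;S|Y)\le I(V;Y|S)\le\frac n2\log\frac M{N_1}-\mathsf{KL}(P_{SY}\|Q_{SY}).$$

Here $Q$ is the Gaussian law under which $S$ has its true marginal and $Y-S\sim\mathcal N(0,MI)$ is independent of $S$. By Proposition 5, both $I(V;S|Y)$ and $\mathsf{KL}(P_{SY}\|Q_{SY})$ are $o(n)$. The chain rule yields

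$$\mathsf{KL}(P_Y\|Q_Y)=o(n),\qquad\mathbb E\,\mathsf{KL}(P_{S|V,Y}\|Q_{S|Y})=o(n).$$

Under $Q$, we have $Y\sim\mathcal N(0,AI)$ and $S|Y\sim\mathcal N(\beta Y,\beta MI)$. By (2), $\mathbb E\|Y\|^2/n\to A$, and there is a standard Gaussian $Z_1$, independent of $(V,Y)$, with

$$Y+\sqrt{M/\beta}\,Z_1\approx S/\beta.\tag{15}$$

*Step 2: a resampling chain.* Set $W_0=Y$. Obtain $\widetilde W_i$ from $W_i$ by adding independent $\mathcal N(0,\Delta I)$ noise. Then draw $W_{i+1}$ from the conditional law of $W_0$ given $\widetilde W_0$, evaluated at $\widetilde W_i$. The chain $(W_i)$ is stationary and reversible, and it depends on $V$ only through $Y$. The pair $(V,\widetilde W_0)$ has the law of $(V,Y_{N_2})$.

Run the same construction under $Q_Y$. Each resampling kernel differs from its Gaussian counterpart by at most $\mathsf{KL}(P_Y\|Q_Y)$ in conditional relative entropy. For fixed $l$, the chain rule and data processing therefore give

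$$\mathbb E\,\mathsf{KL}\Big(P_{W_l|V,Y}\,\Big\|\,\mathcal N\big(\lambda^lY,\,A(1-\lambda^{2l})I\big)\Big)=o(n).\tag{16}$$

Choose $l$ so large that $c^2=A(\lambda^{-2l}-1)-M/\beta$ is positive. By (2) and (16),

$$W_l\approx\lambda^l\big(Y+\sqrt{M/\beta+c^2}\,Z_2\big),$$

with $Z_2$ standard Gaussian and independent of $(V,Y)$. Split this noise into independent parts of variances $M/\beta$ and $c^2$, and glue the coupling to the one in (15). We obtain $W_l\approx B$, where $(V,B)$ has the law of $\big(V,\lambda^l(S/\beta+cZ_3)\big)$ and $Z_3$ is an independent standard Gaussian vector. The pair $(V,B)$ is i.i.d. Gaussian. Per letter, $B$ has variance $A$ and covariance $\lambda^l\gamma A$ with $V$.

By convexity of relative entropy,

$$\mathsf{KL}\big(P_{V,\widetilde W_l}\|P_{V,B+\sqrt\Delta Z}\big)\le\frac{\mathbb E\|W_l-B\|^2}{2\Delta}=o(n).$$

Hence (R) gives $\mathbb E[V|\widetilde W_l]\approx\gamma\lambda^{l+1}\widetilde W_l$. By (16) and Step 1, (R) also gives $\mathbb E[Y|\widetilde W_l]\approx\lambda^{l+1}\widetilde W_l$. With $f(Y)=\mathbb E[V|Y]-\gamma Y$, we conclude that

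$$\mathbb E[f(Y)|\widetilde W_l]\approx0.\tag{17}$$

*Step 3: return to one step.* The transition operator $\mathcal P$ of $(W_i)$ is a positive semidefinite self-adjoint contraction on $L^2(P_Y;\mathbb R^n)$. Reversibility gives

$$\mathbb E\big\|\mathbb E[f(Y)|\widetilde W_i]\big\|^2=\langle f,\mathcal P^{2i+1}f\rangle.$$

Jensen's inequality for the spectral measure of $f$ gives

$$\langle f,\mathcal Pf\rangle^{2l+1}\le\langle f,f\rangle^{2l}\,\langle f,\mathcal P^{2l+1}f\rangle.$$

Here $\langle f,f\rangle=O(n)$, and the last factor is $o(n)$ by (17). So $\mathbb E[f(Y)|\widetilde W_0]\approx0$. Applying (R) to $(Y,\widetilde W_0)$,

$$\mathbb E[V|\widetilde W_0]\approx\gamma\,\mathbb E[Y|\widetilde W_0]\approx\gamma\lambda\widetilde W_0.$$

Therefore $1-d(N_2)\to\gamma^2\lambda^2(A+\Delta)=\gamma^2A^2/(A+\Delta)$, which is the stated limit. ∎
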